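\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bbF}{\mathbb F}
\newcommand{\sX}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{An Optimal Convex M-Estimator for Robust PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study exact recovery of a $d$-dimensional subspace of $\R^D$ from $N_1$ inliers hidden among $N_0$ outliers. In the needle-haystack model, the guarantees for known convex estimators require $N_1/d\gtrsim N_0/D$, and Zhang and Lerman asked whether a convex method can do better. We answer this question and identify the best rate that a convex relaxation can have. Our estimator uses a loss that is linear near zero and quadratic elsewhere, the reverse of Huber's. It recovers the subspace exactly once
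\[
N_1/d\;\gtrsim\;(N_0/D)^{\frac12+\frac1{2(D-d)+2}},
\]
so the fraction of inliers may tend to zero. It is also stable under noise. Conversely, no rotation-invariant convex loss returns the true projector from fewer inliers. The two bounds match up to a constant when $D$ is fixed or $d\le D/\log N_0$, and up to a polylogarithmic factor in all cases. For arbitrary outliers in general position, we show that no invariant convex M-estimator on $D\times D$ matrices passes the inlier fraction $d/D$. Finally, the same loss gives a semidefinite program that synchronizes rotations exactly from a vanishing fraction of correct measurements.
\end{abstract}

\section{Introduction}

Principal component analysis (PCA) fits a subspace to data by least squares, and every outlier moves its answer. Robust subspace recovery asks for an estimator that returns the subspace of the inliers exactly. The natural candidates are M-estimators. For unit vectors $x_1,\dots,x_N\in\R^D$, they minimize
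\begin{equation}\label{eq:mest}
\sum_{i=1}^N\rho(\|Q_Lx_i\|)
\end{equation}
over $d$-dimensional subspaces $L$, where $Q_L$ is the orthogonal projector onto $L^\perp$. This problem is not convex. Writing $k=D-d$, one relaxes it by passing to the convex hull of the projectors,
\[
\bbF=\{Q=Q^T:\ 0\preceq Q\preceq I,\ \tr Q=k\},
\]
or to a larger set, and by extending each term of \eqref{eq:mest} to a convex function of $Q$.

Two obstacles pull in opposite directions. Exact recovery needs a loss with a corner at zero, and the usual choice is $\|Qx\|$. But this loss draws the outliers toward the center $Q_0=(k/D)I$ of $\bbF$. A uniformly random outlier pays about $\sqrt{k/D}$ at a projector and only $k/D$ at $Q_0$. For $d\ll D$ the saving is about $d/2D$ per outlier, so the inliers must make up a fraction of order $d/D$ to outweigh it. The least squares loss $x^TQx$ is linear and offers no such saving, but it has no corner. We show how to have both properties, and we determine what this costs.

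\subsection{Previous Work}

The standard test case is the needle-haystack model of Lerman et al.\ (2015). After normalization, it has $N_1$ inliers uniform on the unit sphere of a subspace $L^*$ and $N_0$ outliers uniform on the unit sphere of $\R^D$, all independent. We measure the two populations by
\[
r_1=N_1/d,\qquad r_0=\max\{1,N_0/D\}.
\]

The main convex estimators are Outlier Pursuit (Xu et al., 2012; McCoy and Tropp, 2011), the geometric median subspace (GMS) of Zhang and Lerman (2014), and REAPER (Lerman et al., 2015). Their best guarantees in this model have the form $r_1\gtrsim r_0$. Zhang and Lerman (2014, \S2.6.1) asked whether any convex algorithm has a better asymptotic rate. Tyler's M-estimator succeeds down to the inlier fraction $d/D$ (Zhang, 2016; Lerman and Zhang, 2026), which is again the same order. Hardt and Moitra (2013) gave evidence that passing $d/D$ is hard for worst-case data.

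Non-convex methods do better on random outliers. The gradients of such outliers along the Grassmannian cancel to order $\sqrt{N_0}$. Lerman and Zhang (2014), Zhu et al.\ (2018) and Maunu et al.\ (2019) used this to analyze \eqref{eq:mest} with $\rho(t)=t$, and we use the same cancellation. For a relaxation one must also control the directions that point into $\bbF$, where no cancellation occurs. Procedures that are not M-estimators can need even fewer inliers (Soltanolkotabi and Cand\`es, 2012; Bhaskara et al., 2019). The rate found here is therefore the price of convex relaxation, and not a limit for all efficient algorithms.

Lower bounds for whole classes of convex estimators are known in linear regression (Celentano and Montanari, 2022; Compton and Schramm, 2026). The latter paper shows that exact recovery by a convex loss needs on the order of $\sqrt{np}$ clean responses out of $n$ in dimension $p$. We know of no such bound for subspace recovery.

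\subsection{This Work}

For $0<\lambda\le1$ we propose the estimator
\begin{equation}\label{eq:tip}
\hat Q=\argmin_{Q\in\bbF}F_\lambda(Q),\qquad
F_\lambda(Q)=\sum_{i=1}^N\max\{x_i^TQx_i,\ \lambda\|Qx_i\|\},
\end{equation}
with $\hat L=\ker\hat Q$. It is PCA with a conical tip added to each term, and we call it tipped PCA (TIP). If $d$ is unknown, we replace the trace constraint by a penalty:
\begin{equation}\label{eq:tipg}
\hat Q=\argmin_{0\preceq Q\preceq I}\ F_\lambda(Q)-\gamma\tr Q .
\end{equation}
Both problems are semidefinite programs. On projectors, \eqref{eq:tip} is \eqref{eq:mest} with $\rho(t)=\max\{t^2,\lambda t\}$. This is a variant of the reversed Huber function that Owen (2007) introduced as a regression penalty. Only outliers within distance $\lambda$ of $L^*$ feel the tip, and these are rare. Put
\[
r_*=r_0^{\frac12+\frac1{2k+2}}.
\]
Our contributions are as follows.
\begin{enumerate}
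\item We give deterministic conditions for exact and stable recovery by TIP. They involve the anisotropy of the outliers and not their number.
\item We prove that $r_1\gtrsim r_*$ suffices in the needle-haystack model, for all $D$ and $d$. This answers the question of Zhang and Lerman.
\item We prove that $r_*$ is optimal among all rotation-invariant convex relaxations, up to the factors stated in Theorem~\ref{thm:lower}. The optimal exponent is $3/4$ for hyperplanes, is $2/3$ in codimension two, and decreases to $1/2$.
\item We prove that $d/D$ is a true barrier for convex M-estimators when only general position is assumed.
\item We extend the construction to the synchronization of rotations.
\end{enumerate}

\subsection{Structure of This Paper}

Section~\ref{sec:upper} states the guarantees for TIP and \S\ref{sec:lower} states the lower bounds. Section~\ref{sec:sync} treats synchronization. All proofs are in \S\ref{sec:proofs}, and \S\ref{sec:concl} lists open problems.

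\section{Exact and Near Subspace Recovery by TIP}\label{sec:upper}

We give conditions on an arbitrary data set in \S\ref{sec:det} and verify them for random data in \S\ref{sec:prob}.

\subsection{Recovery under Deterministic Conditions}\label{sec:det}

Fix a subspace $L^*$ of dimension $1\le d<D$. Let $Q^*=Q_{L^*}$, $P^*=I-Q^*$ and $m=\min\{d,k\}$. The data are unit vectors, split into inliers $\sX_1\subset L^*$ and outliers $\sX_0\subset\R^D\setminus L^*$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. As in Lerman et al.\ (2015), we measure how well the inliers fill $L^*$ by permeance statistics:
\[
\cP_j=\min_{v\in L^*,\ \|v\|=1}\ \sum_{x\in\sX_1}|v^Tx|^j,\qquad j=1,2.
\]
The outliers enter through the matrix
\[
\Gamma=\frac12\sum_{x\in\sX_0}\big(y(x)x^T+x\,y(x)^T\big),\qquad
y(x)=\begin{cases}x,&\|Q^*x\|\ge\lambda,\\ \lambda Q^*x/\|Q^*x\|,&\|Q^*x\|<\lambda.\end{cases}
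\]
If no outlier lies within distance $\lambda$ of $L^*$, then $\Gamma$ is the scatter matrix of the outliers.

\begin{theorem}\label{thm:det}
Suppose that for some $\gamma_0\in\R$ and $A>0$,
\begin{equation}\label{eq:cond}
\|\Gamma-\gamma_0I\|\le A\le\frac{\cP_2}{8}
\qquad\text{and}\qquad
\|Q^*\Gamma P^*\|\le\frac{\lambda\cP_1}{8\sqrt m}.
\end{equation}
Then $Q^*$ is the unique solution of \eqref{eq:tip}, and of \eqref{eq:tipg} with $\gamma=\gamma_0+2A$. If each $x_i$ is replaced by a unit vector $\tilde x_i$, then every solution $\tilde Q$ of either problem satisfies
\[
\|\tilde Q-Q^*\|_*\le\frac2\chi\sum_{i=1}^N\|\tilde x_i-x_i\|,\qquad
\chi=\min\Big\{A,\frac{\lambda\cP_1}{8\sqrt m}\Big\}.
\]
\end{theorem}

Any multiple of the identity may be subtracted from $\Gamma$ in \eqref{eq:cond}. This is what lets the number of outliers be large.

\subsection{Recovery under the Needle-Haystack Model}\label{sec:prob}

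\begin{theorem}\label{thm:prob}
There are absolute constants $C_0$ and $C$ with the following property. Let $u\ge1$, $0<\kappa\le1/3$ and $\lambda=\kappa\sqrt{k/D}$. In the needle-haystack model, assume
\begin{equation}\label{eq:prob}
r_1\ge C\Big(\frac{u\sqrt{r_0}}{\kappa}+(3\kappa)^kr_0\Big).
\end{equation}
Then with probability at least $1-2e^{-uD}-2e^{-N_1/C}$, conditions \eqref{eq:cond} hold with $\gamma_0=N_0/D$ and every $A$ between $C_0u\sqrt{r_0}+(3\kappa)^kr_0$ and $r_1/32$. In particular, for $\kappa=\frac13r_0^{-1/(2k+2)}$, TIP recovers $L^*$ exactly with this probability once
\[
r_1\ge 4Cu\,r_*.
\]
\end{theorem}

Since $r_*\le r_0^{3/4}$, every fixed positive fraction of inliers suffices as $N\to\infty$. The asymptotic signal-to-noise ratio of TIP, in the sense of Zhang and Lerman, is thus zero. Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
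\hline
Outlier Pursuit&GMS&REAPER ($d<D/2$)&Tyler&TIP\\ \hline
$Dr_0$&$r_0\sqrt{D/k}$&$r_0$&$r_0D/k$&$r_0^{1/2+1/(2k+2)}$\\ \hline
\end{tabular}
\caption{Order of $r_1$ that guarantees exact recovery for large normalized samples.}\label{tab}
\end{table}

We note three consequences. First, TIP does not need to know $d$ when $d\le D/2$ and $N_0\le e^D$. The choice $\lambda=1/12$ then gives $(3\kappa)^k\le e^{-D/2}\le r_0^{-1/2}$. Hence \eqref{eq:tipg} with $\gamma=N_0/D+2(C_0+1)u\sqrt{r_0}$ is exact once $r_1\gtrsim u\sqrt{r_0}$. Second, unlike GMS, TIP needs no lower bound on the number of outliers. Third, adding inliers only increases $\cP_1$ and $\cP_2$, and adding an outlier changes $\Gamma$ by at most $1$ in norm. So the guarantee for \eqref{eq:tip} survives an adversary who adds any number of inliers and a small multiple of $\kappa r_1$ outliers.

\section{The Limits of Convex Relaxation}\label{sec:lower}

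We show in \S\ref{sec:opt} that the rate $r_*$ cannot be improved, and in \S\ref{sec:asym} that some assumption on the outliers is needed.

\subsection{Optimality of the Rate}\label{sec:opt}

A \emph{convex relaxation} is a real Borel function $f$ on $\bbF\times S^{D-1}$ that is convex in its first argument and rotation invariant:
\begin{equation}\label{eq:inv}
f(UQU^T,Ux)=f(Q,x)\quad\text{for all orthogonal }U.
\end{equation}
It may depend on $D$, $d$, $N_0$ and $N_1$, and it need not be efficiently computable. We call it \emph{exact} on a data set if $Q^*$ is the unique minimizer over $\bbF$ of $F(Q)=\sum_if(Q,x_i)$.

An invariant convex regularizer can be absorbed into $f$. A program that returns $Q^*$ over a larger convex set also returns it over $\bbF$. The class contains, for every bounded Borel $\rho$, the tightest termwise relaxation of \eqref{eq:mest}, in which each term is replaced by its convex envelope.

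\begin{theorem}\label{thm:lower}
For every $\delta>0$ there is $\epsilon>0$ with the following property. Consider the needle-haystack model with $N_1\ge d$ and $N_0\ge3$. Let $\Lambda=1$ if $d\le D/\log N_0$, and let $\Lambda=\min\{D,\log N_0\}^3$ otherwise. If
\[
r_1\le\epsilon\,r_*/\Lambda,
\]
then every convex relaxation is exact with probability at most $\delta$.
\end{theorem}

The proof shows that both terms of \eqref{eq:prob} are forced. An exact relaxation must be close to PCA on typical outliers, so it inherits their sampling error $\sqrt{r_0}$. The inliers can absorb this error only if the loss has a corner of relative width $\kappa\gtrsim\sqrt{r_0}/r_1$. By convexity, a fraction of roughly $\kappa^k$ of the outliers then pull toward $Q_0$.

\subsection{Arbitrary Outliers in General Position}\label{sec:asym}

The next result does not require the minimizer to be a projector. It covers GMS, REAPER and TIP, with any rule for reading a subspace from the minimizer. General position means that any $D$ points, at most $d$ of which are inliers, are linearly independent.

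\begin{theorem}\label{thm:iso}
If $d\le N_1<Nd/D$, there is a set of $N$ unit vectors in general position, with $N_1$ inliers, that has the following property. Let $f(Q,x)\in\R\cup\{+\infty\}$ be convex on the symmetric matrices and satisfy \eqref{eq:inv}. If $\sum_if(Q,x_i)$ attains its minimum, then it does so at a multiple of the identity.
\end{theorem}

\section{Exact Synchronization of Rotations}\label{sec:sync}

Let $R_1,\dots,R_n\in SO(q)$ be unknown, with $q\ge2$. Independently for each $i<j$, we observe $R_{ij}=R_i^TR_j$ with probability $p$, and a Haar random rotation otherwise. Wang and Singer (2013) adapted GMS and REAPER to this problem. Their relaxation is exact when $p$ exceeds a constant, which is close to $1/2$ for $q=2,3$. Exact recovery with $p\to0$ is known for non-convex methods (Lerman and Shi, 2022; Liu et al., 2023), but to our knowledge not for a convex program.

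The analog of \eqref{eq:tip}, for a symmetric matrix $G$ with $q\times q$ blocks, is
\begin{equation}\label{eq:sync}
\min_{G\succeq0,\ G_{ii}=I}\ \sum_{i<j}\max\big\{\ip{R_{ij}}{R_{ij}-G_{ij}},\ \lambda\|G_{ij}-R_{ij}\|_F\big\}.
\end{equation}
The dimension of the group now plays the role of the codimension.

\begin{theorem}\label{thm:sync}
Let $k=q(q-1)/2$ and $\lambda=\frac18(\log n/n)^{1/(2k+2)}$. There is a constant $C_q$ such that if
\[
p\ge C_q(\log n/n)^{k/(2k+2)},
\]
then with probability at least $1-1/n$ the unique solution of \eqref{eq:sync} is $G_{ij}=R_i^TR_j$.
\end{theorem}

For $SO(3)$ the condition is $p\gtrsim(\log n/n)^{3/8}$.

\section{Proofs of Theorems}\label{sec:proofs}

We prove the theorems in the order stated. We use nets and the inequalities of Hoeffding, Bernstein and Chernoff as in Vershynin (2018).

\subsection{Proof of Theorem~\ref{thm:det}}

Let $\Phi(Q)=F_\lambda(Q)-\gamma\tr Q$, which differs from $F_\lambda$ by a constant on $\bbF$. For $0\preceq Q\preceq I$ write
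\[
Q-Q^*=\Delta_1-\Delta_2+B+B^T,
\]
where $\Delta_1=P^*QP^*\succeq0$, $\Delta_2=Q^*(I-Q)Q^*\succeq0$ and $B=Q^*QP^*$.

The loss of an outlier is at least $y(x)^TQx$, with equality at $Q^*$. Hence the outliers and the penalty together contribute to $\Phi(Q)-\Phi(Q^*)$ at least
\[
\ip{\Gamma-\gamma_0I}{Q-Q^*}-2A\tr(Q-Q^*)\ge-3A\tr\Delta_1+A\tr\Delta_2-2\|Q^*\Gamma P^*\|\,\|B\|_*.
\]
The loss of an inlier vanishes at $Q^*$ and is at least $\frac12x^T\Delta_1x+\frac\lambda2\|Bx\|$ at $Q$. The rows $b_j$ of $B$ lie in $L^*$, and $B$ has rank at most $m$. By Minkowski's inequality,
\[
\sum_{x\in\sX_1}\|Bx\|\ge\Big(\sum_j\Big(\sum_{x\in\sX_1}|b_j^Tx|\Big)^2\Big)^{1/2}\ge\cP_1\|B\|_F\ge\frac{\cP_1}{\sqrt m}\|B\|_*.
\]
Also $\sum_{x\in\sX_1}x^T\Delta_1x\ge\cP_2\tr\Delta_1$. Adding these bounds and using \eqref{eq:cond} gives
\[
\Phi(Q)-\Phi(Q^*)\ge A(\tr\Delta_1+\tr\Delta_2)+\frac{\lambda\cP_1}{4\sqrt m}\|B\|_*\ge\chi\|Q-Q^*\|_*.
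\]
Here $\chi>0$, since $\cP_2>0$ implies $\cP_1>0$. This proves exact recovery.

For unit vectors, the nonzero eigenvalues of $\tilde x\tilde x^T-xx^T$ are $\pm\sin\angle(x,\tilde x)$. So for $0\preceq Q\preceq I$, replacing $x_i$ by $\tilde x_i$ changes its loss by at most $\|\tilde x_i-x_i\|$. Thus $\Phi(\tilde Q)-\Phi(Q^*)\le2\sum_i\|\tilde x_i-x_i\|$, which gives the last claim.\qed

\subsection{Proof of Theorem~\ref{thm:prob}}

For an inlier $x$ and a unit vector $v\in L^*$, the variable $\sqrt d\,|v^Tx|$ has bounded sub-Gaussian norm and mean at least $\sqrt{2/\pi}$. Since $N_1\ge Cd$, with probability at least $1-2e^{-N_1/C}$ the sum $\sum_{\sX_1}|v^Tx|$ is within a factor $1\pm\frac18$ of its mean for all $v$ in a $\frac18$-net. It follows that $\cP_1\ge N_1/(2\sqrt d)$. By Cauchy--Schwarz and $kd\ge mD/2$,
\begin{equation}\label{eq:perm}
\cP_2\ge\cP_1^2/N_1\ge r_1/4,\qquad\lambda\cP_1/\sqrt m\ge\kappa r_1/3.
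\end{equation}

For an outlier $x$, the vector $Q^*x/\|Q^*x\|$ is uniform on the unit sphere of $L^{*\perp}$. Since $\lambda\le\sqrt{k/D}$, both $v^Tx$ and $v^Ty(x)$ have sub-Gaussian norm $O(D^{-1/2})$ for every unit $v\in\R^D$. Their product has sub-exponential norm $O(1/D)$. Bernstein's inequality and a $\frac14$-net give
\begin{equation}\label{eq:dev}
\|\Gamma-\E\Gamma\|\le C_0u\sqrt{r_0}
\end{equation}
with probability at least $1-2e^{-uD}$.

Let $s=\|Q^*x\|^2$, whose law is $\mathrm{Beta}(k/2,d/2)$. By symmetry $\E\Gamma=N_0(\alpha_1P^*+\alpha_2Q^*)$, where
\[
\alpha_1=\frac1D-\frac{\E[(1-s)1_{s<\lambda^2}]}{d},\qquad
\alpha_2=\frac1D+\frac{\E[(\lambda\sqrt s-s)1_{s<\lambda^2}]}{k}.
\]
The first expectation equals $(d/D)\Pr(s'<\lambda^2)$, where $s'\sim\mathrm{Beta}(k/2,d/2+1)$. For $\beta<1$, a $\mathrm{Beta}(k/2,(n-k)/2)$ variable is below $\beta k/n$ with probability at most $(e\beta)^{k/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Apply this with $n=D$ and with $n=D+2\le2D$. It shows that $\Pr(s<\lambda^2)$ and $\Pr(s'<\lambda^2)$ are both at most $(3\kappa)^k$. Therefore
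\[
\|\E\Gamma-(N_0/D)I\|\le(3\kappa)^kr_0,\qquad Q^*(\E\Gamma)P^*=0.
\]
Together with \eqref{eq:prob}, \eqref{eq:perm} and \eqref{eq:dev}, this gives \eqref{eq:cond} when $C$ is large. For the stated $\kappa$ we have $\sqrt{r_0}/\kappa=3r_*$ and $(3\kappa)^kr_0=r_*$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}

In this proof the constants $c$, $C$ and those implied by $\lesssim$ depend only on $\delta$ and may change from line to line. We first choose a small $\epsilon_1=\epsilon_1(\delta)$, and then a much smaller $\epsilon$. Since $1\le r_1\le\epsilon r_0$, we have
\[
r_0=N_0/D\ge1/\epsilon,\qquad N_1\le\epsilon N_0.
\]

\subsubsection{Preliminaries}

Let $s_i=x_i^TQ^*x_i=\sin^2\theta_i$ with $\theta_i\in[0,\pi/2]$. Put $\bar s=k/D$ and $\sigma=\sqrt m/D$. For an outlier, $s_i\sim\mathrm{Beta}(k/2,d/2)$ has mean $\bar s$ and variance at most $2\sigma^2$. On the window $J=[\bar s-\sigma/2,\bar s+\sigma/2]$ we have
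\begin{equation}\label{eq:window}
m/(4D)\le s(1-s)\le2m/D.
\end{equation}
By Stirling's formula, the density of $s_i$ at $\bar s$ is of order $1/\sigma$. By \eqref{eq:window}, its logarithmic derivative is at most $5/\sigma$ in absolute value on $J$. So the density is at least $c/\sigma$ on $J$. Define
\[
J_-=\bar s+[-\tfrac\sigma2,-\tfrac\sigma4],\qquad J_0=\bar s+[-\tfrac\sigma8,\tfrac\sigma8],\qquad J_+=\bar s+[\tfrac\sigma4,\tfrac\sigma2],\qquad Z=\sum_{\sX_0}(s_i-\bar s).
\]
With probability at least $1-\delta/4$, each of the three intervals contains at least $cN_0$ of the $s_i$, and $|Z|\le C\sigma\sqrt{N_0}$. We work on this event, which depends only on the angles $\theta_i$.

The density of $\theta_i$ is $2\sin^{k-1}\theta\cos^{d-1}\theta/\mathrm B(k/2,d/2)$, and Stirling's formula gives $1/\mathrm B(k/2,d/2)\ge c(D/k)^{k/2}$. Hence
\begin{equation}\label{eq:shell}
\Pr(R/2\le\theta_i\le R)\ge\big(cR\sqrt{D/k}\big)^k\qquad\text{for }0<R\le D^{-1/2}.
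\end{equation}

We next split off the part of $f$ that is PCA. The center $Q_0=\bar sI$ lies in the relative interior of $\bbF$, so $f(\cdot,x)$ has a subgradient there. Averaging it over the stabilizer of $x$ gives a subgradient $axx^T$ plus a multiple of $I$. By \eqref{eq:inv}, the same $a$ serves for all $x$, and $f(Q_0,x)$ is a constant, which we take to be zero. Thus
\[
f(Q,x)=a(x^TQx-\bar s)+g(Q,x),
\]
where $g\ge0$ is convex and invariant, and $g(Q_0,x)=0$. If $a=0$, then $Q_0$ minimizes $F$ and $f$ is never exact. We may therefore assume $|a|=1$. By invariance, $g(Q_L,x)=\psi(x^TQ_Lx)$ for some function $\psi\ge0$ on $[0,1]$.

The next lemma bounds $g$ near the center by values of $\psi$.

\begin{lemma}\label{lem:mix}
Let $Q\in\bbF$ satisfy $\|Q-Q_0\|\le m/(48D)$, and let $x$ be a unit vector. Let $\nu$ be a finitely supported probability measure on $[0,1]$ with mean $x^TQx$ and $\nu(J)\ge1/2$. Then $g(Q,x)\le\int\psi\,d\nu$.
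\end{lemma}

\begin{proof}
Write $Q=s_0xx^T+xb^T+bx^T+M$, where $b\perp x$ and $M$ acts on $x^\perp$. In this proof $I$ is the identity of $x^\perp$. Let $y\perp x$ be a unit vector and let $\Pi$ be a projector of rank $k-1$ with range in $\{x,y\}^\perp$. Then
\[
(\sqrt s\,x+\sqrt{1-s}\,y)(\sqrt s\,x+\sqrt{1-s}\,y)^T+\Pi
\]
is a projector of rank $k$ at which $g(\cdot,x)$ equals $\psi(s)$. Draw $s\sim\nu$ independently of $(y,\Pi)$. By \eqref{eq:window}, $h=\E\sqrt{s(1-s)}\ge\frac14\sqrt{m/D}$. By Jensen's inequality it suffices to find a law of $(y,\Pi)$ with
\begin{equation}\label{eq:need}
h\,\E y=b,\qquad\E[(1-s_0)yy^T+\Pi]=M.
\end{equation}

We mix two laws. Let $t=\sqrt{m/D}$ and write $b=\|b\|\hat b$ for a unit vector $\hat b\perp x$. Under the first law, $y=t\hat b+\sqrt{1-t^2}\,y'$ with $y'$ a uniform unit vector in $\{x,\hat b\}^\perp$, and $\Pi$ is uniform given $y$. If $D=2$, we take instead $y=\pm\hat b$ with mean $t\hat b$. In both cases $\E y=t\hat b$ and $\E yy^T\preceq(3m/D)I$. The projectors $\Pi$ and $I-yy^T-\Pi$ have means at most $(3k/D)I$ and $(3d/D)I$. So $M_1=\E[(1-s_0)yy^T+\Pi]$ satisfies
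\[
M_1\preceq(6k/D)I,\qquad I-M_1\preceq(6d/D)I.
\]
Give this law the weight $\omega=\|b\|/(th)\le1/12$.

Since $M\succeq(k/2D)I$ and $I-M\succeq(d/2D)I$, the matrix $M_2=(M-\omega M_1)/(1-\omega)$ satisfies $0\preceq M_2\preceq I$. Its trace is $k-s_0$. The vertices of the polytope $\{v\in[0,1]^{D-1}:\sum v_j=k-s_0\}$ have $k-1$ ones, one entry $1-s_0$, and zeros elsewhere. Hence $M_2$ is a mixture of matrices $(1-s_0)yy^T+\Pi$. This mixture, with a random sign on $y$, is the second law. Giving it the weight $1-\omega$ yields \eqref{eq:need}.
\end{proof}

Let $a'=a-\psi(0)/\bar s\le a$. We have
\[
F(Q^*)=aZ-a'N_1\bar s+\sum_{\sX_0}\psi(s_i).
\]
\emph{Assume from now on that $Q^*$ minimizes $F$.} Then $F(Q^*)\le F(Q_0)=0$. Let $s_\pm$ minimize $\psi$ among the $s_i$ in $J_\pm$, and put
\[
\eta=\max\{\psi(s_-),\psi(s_+)\},\qquad T=\max\{a',0\}N_1\bar s+|Z|.
\]
Then $\sum_{\sX_0}\psi(s_i)\le T$, and so
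\begin{equation}\label{eq:budget}
F(Q^*)\ge-T,\qquad N\eta\lesssim T.
\end{equation}
Let $Q\in\bbF$ satisfy $\|Q-Q_0\|\le m/(48D)$ and put $s=x^TQx$. We apply Lemma~\ref{lem:mix} to a measure on $\{s_-,s_+\}$, and then to a measure on $\{0,s_-,s_+\}$ with mass $1-s/\bar s$ at zero. This gives
\begin{align}
g(Q,x)&\le\eta&&\text{if }|s-\bar s|\le\sigma/4,\label{eq:D1}\\
f(Q,x)&\le\eta+a'(s-\bar s)&&\text{if }s\le\bar s.\label{eq:D2}
\end{align}
We now derive a contradiction in two ranges of the parameters.

\subsubsection{The Cost of Sampling Error}

\begin{proposition}\label{prop:B}
Let $\ell_1=1+m\log N_0/D$. Suppose that $D\ge1/\epsilon_1$, $\log N_0\le\epsilon_1D^2$ and $r_1\le\epsilon_1\sqrt{r_0/\ell_1}$. Then $f$ is exact with probability at most $\delta$.
\end{proposition}

\begin{proof}
Let $S=\sum_{\sX_0}xx^T-r_0I$, which has trace zero. The following hold with probability at least $1-\delta/2$.
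\begin{itemize}
\item $\|S\|\lesssim\sqrt{r_0}$, by the argument for \eqref{eq:dev}.
\item $\sum_{\sX_0}x^TSx=\|S\|_F^2\ge N_0/2$. Indeed, this sum has mean $N_0(1-1/D)$ and variance at most $4N_0^2/D^2$.
\item $x^TSx$ is within $C\sqrt{r_0\log N_0/D}$ of $1-1/D$ for every outlier, and of $0$ for every inlier. This follows from Bernstein's inequality conditionally on $x$, and a union bound.
\end{itemize}
Consider $Q=Q_0-a\tau S$ with $0\le\tau\le2z_0$, where $z_0=cm/(D\sqrt{r_0\ell_1})$. For small $c$ we have $\|Q-Q_0\|\le m/(48D)$, and in particular $Q\in\bbF$. Every inlier then satisfies $|x^TQx-\bar s|\le\sigma/8$, and the outliers satisfy
\[
x_i^TQx_i=\bar s-az+\xi_i,\qquad|\xi_i|\le\sigma/8,\qquad\sum_{\sX_0}\xi_i=0.
\]
Here $z=\tau\|S\|_F^2/N_0$ can be given any value in $[0,z_0]$.

We have $N_0z_0=cm\sqrt{r_0/\ell_1}$, while $N_1\bar s\le mr_1$ and $|Z|\lesssim\sqrt{mr_0/D}$. Also $\ell_1/(mD)\le2\epsilon_1$. So for any given $K$, a small enough $\epsilon_1$ ensures
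\begin{equation}\label{eq:K}
N_1\bar s+|Z|\le N_0z_0/K,\qquad N_1\sigma+|Z|\le N_0\sigma/K.
\end{equation}

Suppose first that $a'N_1\bar s\le N_0\sigma/K$, and take $z=\min\{z_0,\sigma/8\}$. Then \eqref{eq:D1} applies to all points, and \eqref{eq:budget} gives
\[
F(Q)-F(Q^*)\le-N_0z+N_1\sigma+CT.
\]
By \eqref{eq:K} and $\sigma\le\bar s$, the sum $N_1\sigma+T$ is at most $2N_0\min\{z_0,\sigma\}/K$. So the right side is negative for large $K$.

Suppose next that $a'N_1\bar s>N_0\sigma/K$. Then $a=1$, and \eqref{eq:K} gives $z_0\ge\sigma$. Take $z=z_0$. Now \eqref{eq:D2} applies to the outliers and \eqref{eq:D1} to the inliers, so
\[
F(Q)-F(Q^*)\le-a'N_0z_0+N_1\sigma+CT.
\]
By \eqref{eq:K}, $N_1\sigma+T\le2a'N_1\bar s\le2a'N_0z_0/K$. The right side is again negative for large $K$. In both cases $Q^*$ is not a minimizer.
\end{proof}

\subsubsection{The Cost of a Corner}

\begin{proposition}\label{prop:A}
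Let $\ell_2=\min\{d,\log N_0\}$ and $r=\epsilon_1r_*/(k^{3/2}\sqrt{\ell_2})$. If $r\ge\max\{r_1,\sqrt{r_0}\}$, then $f$ is exact with probability at most $\delta$.
\end{proposition}

\begin{proof}
Put $M=kdr$. The assumptions give
\[
N_1\le M\le\epsilon_1Dr_*\le\epsilon_1N_0,\qquad D(N_1\bar s+|Z|)\lesssim M.
\]

\emph{Step 1: the total curvature is small.} Extend each $g(\cdot,x_i)$ by $+\infty$ outside $\bbF$. These functions have the same domain, so the subdifferential of their sum is the sum of their subdifferentials (Rockafellar, 1970, Theorem 23.8). Hence they have subgradients $H_i$ at $Q^*$ with
\begin{equation}\label{eq:kkt}
\sum_{i=1}^N(H_i+ax_ix_i^T)=0.
\end{equation}
Let $\zeta_i=\ip{H_i}{Q^*-Q_0}$. Since $g(Q_0,x_i)=0$, we have $\zeta_i\ge\psi(s_i)\ge0$. By \eqref{eq:kkt}, $\sum_i\zeta_i=a(N_1\bar s-Z)$.

By \eqref{eq:D1}, every traceless symmetric $W$ with $\|W\|\le1/(48D)$ satisfies $\ip{H_i}{W}\le\zeta_i+\eta$. So the largest and smallest eigenvalues of $H_i$ differ by at most $\mu_i=48D(\zeta_i+\eta)$. Using \eqref{eq:budget}, we obtain
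\begin{equation}\label{eq:mu}
\sum_{i=1}^N\mu_i\lesssim M,\qquad\psi(s_i)+\eta\le\mu_i/D.
\end{equation}

Write $x_i=\cos\theta_i\,e_i+\sin\theta_i\,n_i$ with unit vectors $e_i\in L^*$ and $n_i\in L^{*\perp}$. For an inlier, $n_i$ may be chosen freely. Replace $n_i$ by $\cos\phi\,n_i+\sin\phi\,e_i$ in the range of $Q^*$. This changes $Q^*$ by
\[
\sin\phi\cos\phi\,(e_in_i^T+n_ie_i^T)+\sin^2\phi\,(e_ie_i^T-n_in_i^T),
\]
and it changes $s_i$ to $\sin^2(\theta_i+\phi)$. Let $\Psi(\theta)=\psi(\sin^2\theta)$ and $\beta_i=2n_i^TH_ie_i$, so that $|\beta_i|\le\mu_i$. The subgradient inequality gives
\begin{equation}\label{eq:semi}
\Psi(\theta_i+\phi)-\Psi(\theta_i)\ge\beta_i\phi-2\mu_i\phi^2\qquad\text{for }|\phi|\le1.
\end{equation}

\emph{Step 2: the outliers exert a random force.} For an outlier, the map $L\mapsto x_i^TQ_Lx_i$ has nonzero differential at $L^*$. On its level set through $L^*$, the function $\ip{H_i}{Q_L}$ is maximal at $L^*$. The tangent vectors at $Q^*$ are the matrices $B+B^T$ with $B=Q^*BP^*$. By Lagrange's rule, $Q^*H_iP^*$ is a multiple of $n_ie_i^T$. Therefore
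\[
Q^*(H_i+ax_ix_i^T)P^*=w_in_ie_i^T,\qquad w_i=\beta_i/2+a\sqrt{s_i(1-s_i)}.
\]

The number $w_i$ is almost surely determined by $\theta_i$. Indeed, suppose that an inequality of the form \eqref{eq:semi} holds at some angle with two different slopes. Then $\Psi(\theta)-t\theta$ has a strict local minimum there for some rational $t$. There are only countably many such angles.

If $s_i\in J_0$, apply \eqref{eq:semi} with $\sin^2(\theta_i+\phi)=s_\pm$. By \eqref{eq:window}, the two values of $\phi$ have opposite signs and satisfy $cD^{-1/2}\le|\phi|\le D^{-1/2}$. With \eqref{eq:mu} this gives $|\beta_i|\lesssim\mu_i/\sqrt D$. Since $\sum_i\mu_i\lesssim\epsilon_1N_0$, we conclude that
\begin{equation}\label{eq:w}
|w_i|\ge\tfrac14\sqrt{m/D}\quad\text{for at least $cN_0$ outliers}.
\end{equation}

Condition on the angles. We may assume that they determine numbers $w_i$ satisfying \eqref{eq:w}, since otherwise $Q^*$ is not a minimizer. The vectors $e_i$ and $n_i$ of the outliers are still independent and uniform. Fix unit vectors $v\in L^{*\perp}$ and $v'\in L^*$, and let
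\[
b=\sum_{\sX_0}w_i(v^Tn_i)\,e_i.
\]
The terms of $v'^Tb$ are independent and symmetric. With probability at least $1-e^{-cN_0}$, at least $cN_0$ of them have absolute value at least $c\sqrt{m/(Dkd)}\ge c/D$. If $n$ terms of a randomly signed sum have absolute value at least $t$, then the sum lies in a given open interval of length $2t$ with probability at most $n^{-1/2}$ (Erd\H os, 1945). Hence $|v'^Tb|\gtrsim\sqrt{N_0}/D$ outside an event of probability $\delta/8$. The direction of $b$ is uniform in $L^*$, so $|v'^Tb|\lesssim\|b\|/\sqrt d$ outside another such event. Thus
\begin{equation}\label{eq:b}
\|b\|\gtrsim\sqrt{r_0d/D}.
\end{equation}

\emph{Step 3: the inliers need a corner.} Let $x_i$ be an inlier. Rotating a vector of $L^*\cap x_i^\perp$ toward $L^{*\perp}$, in either direction, keeps $x_i$ in the subspace. So $Q^*H_iP^*=u_ix_i^T$ for some $u_i\in L^{*\perp}$. By \eqref{eq:kkt},
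\[
b=-\sum_{\sX_1}(v^Tu_i)\,x_i.
\]
The vector $b$ is independent of the inliers. So outside an event of probability $\delta/4$, all inliers satisfy $|b^Tx_i|\lesssim\|b\|\sqrt{\ell_2/d}$. Taking the inner product with $b$ and using \eqref{eq:b}, we find
\[
\sum_{\sX_1}\|u_i\|\gtrsim d\sqrt{r_0/(D\ell_2)}.
\]
Let $R_0=c\sqrt{r_0}/(kr\sqrt{D\ell_2})$. For small $c$ we have $R_0\le D^{-1/2}$ and
\[
\sum_{\sX_1}\|u_i\|\ge2R_0\max\Big\{M,\sum_i\mu_i\Big\}.
\]
Choose $n_i$ along $u_i$, so that $\beta_i=2\|u_i\|$, and sum \eqref{eq:semi} over the inliers. Since $N_1\le M$, this gives
\begin{equation}\label{eq:corner}
\Psi(\phi)-\Psi(0)\ge R_0\,\phi\qquad\text{for }0\le\phi\le R_0.
\end{equation}

\emph{Step 4: the corner needs too much curvature.} Let $R_j=4^jR_0$ for $0\le j\le n$, where $n$ is the last index with $R_n\le D^{-1/2}$. The definition of $r$ gives $R_0\sqrt{D/k}=(c/\epsilon_1)\,r_0^{-1/(2k+2)}$. By \eqref{eq:shell}, if $\epsilon_1$ is small, the expected number of outliers with angle in $[R_j/2,R_j]$ is at least
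\[
4^jN_0\,r_0^{-k/(2k+2)}=4^jDr_*.
\]
By Chernoff's inequality, outside an event of probability $\delta/4$ each of these disjoint intervals contains at least $4^jDr_*/2$ outliers. In the $j$th interval choose the outlier with the smallest $\mu_i$. Call its angle $\vartheta_j$ and this value $\mu^{(j)}$. By \eqref{eq:mu},
\begin{equation}\label{eq:small}
\sum_{j=0}^n4^j\mu^{(j)}\lesssim\frac{M}{Dr_*}\le\epsilon_1.
\end{equation}

Let $\vartheta_{-1}=0$, and let $t_j$ be the slope of the chord of $\Psi$ from $\vartheta_{j-1}$ to $\vartheta_j$. By \eqref{eq:corner}, $t_0\ge R_0$. Applying \eqref{eq:semi} at $\vartheta_j$ toward both neighbors gives
\[
t_{j+1}\ge t_j-10\mu^{(j)}R_j.
\]
Finally, $\Psi\ge0$, $\Psi(\vartheta_n)\le\mu^{(n)}/D$ and $R_n>D^{-1/2}/4$. So $t_n\le4\mu^{(n)}/(DR_n)\le64\mu^{(n)}R_n$. Combining these bounds gives $R_0\le64\sum_j\mu^{(j)}R_j$, that is, $\sum_j4^j\mu^{(j)}\ge1/64$. This contradicts \eqref{eq:small} for small $\epsilon_1$. The excluded events have total probability at most $\delta$.
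\end{proof}

\subsubsection{Completion of the Proof}

Assume $\epsilon_1\le1/5$, and put
\[
X=r_0^{1/(2k+2)},\qquad Y=k^{3/2}\sqrt{\ell_2}\le D^2,\qquad\Lambda_0=\min\{D,\log N_0\}.
\]
Thus $r_*=X\sqrt{r_0}$. If $2k\ge\log N_0$, then $X\le e$. Otherwise $Y\le\Lambda_0^2$. When $d\le D/\log N_0$, the first alternative holds and $\ell_1\le2$.

Suppose that $X\ge Y/\epsilon_1$. Then $X>e$, so $Y\le\Lambda_0^2\le\Lambda$, and Proposition~\ref{prop:A} applies.

Suppose that $X<Y/\epsilon_1$. Then $\log r_0\le2D\log(D^2/\epsilon_1)$. Since $r_0\ge1/\epsilon$, a small enough $\epsilon$ makes $D$ so large that $D\ge1/\epsilon_1$ and $\log N_0\le\epsilon_1D^2$. It follows that $\sqrt{\ell_1}\le\Lambda_0$, and we also have $X\le\Lambda_0^2/\epsilon_1$. For either value of $\Lambda$ we obtain $X\sqrt{\ell_1}\le\Lambda/\epsilon_1$. Hence $r_1\le(\epsilon/\epsilon_1)\sqrt{r_0/\ell_1}$, and Proposition~\ref{prop:B} applies once $\epsilon\le\epsilon_1^2$.\qed

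\subsection{Proof of Theorem~\ref{thm:iso}}

Start with any data set in general position, and note that $N>D$. A subspace of dimension $0<j<D$ contains at most $N_1+j-d$ points if it contains $L^*$, and at most $j$ points otherwise. Both numbers are below $jN/D$. Under this condition Tyler's estimator exists (Kent and Tyler, 1988). That is, after an invertible linear map and a renormalization of the points,
\[
\sum_ix_ix_i^T=(N/D)I.
\]
These operations preserve general position.

Given $Q$, let $\bar Q=(\tr Q/D)I$. The average of $Q$ over the stabilizer of $x_i$ is $\bar Q+t_i(x_ix_i^T-I/D)$, where $(1-1/D)t_i=x_i^T(Q-\bar Q)x_i$. The last display implies $\sum_it_i=0$. The function $\varphi(t)=f(\bar Q+t(xx^T-I/D),x)$ is convex and does not depend on $x$. Two applications of convexity give
\[
\sum_if(Q,x_i)\ge\sum_i\varphi(t_i)\ge N\varphi(0)=\sum_if(\bar Q,x_i).
\]
So $\bar Q$ is a minimizer whenever $Q$ is.\qed

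\subsection{Proof of Theorem~\ref{thm:sync}}

Constants here depend on $q$. By invariance we may take $R_i=I$ for all $i$. Write a feasible $G$ as $G_{ij}=V_iV_j^T$. Let $\bar V$ be the mean of the $V_i$, let $U_i=V_i-\bar V$, and let $K_i$ be the skew-symmetric part of $U_i\bar V^T$. Then $\sum_iK_i=0$, and the constraints $V_iV_i^T=I$ give
\begin{equation}\label{eq:gram}
G_{ij}-I=K_i-K_j+U_iU_j^T-\tfrac12(U_iU_i^T+U_jU_j^T).
\end{equation}
Put $E_1=\sum_i\|K_i\|_F$ and $E_2=\sum_i\|U_i\|_F^2$. We bound from below the increase of the objective between the true Gram matrix and $G$.

For a corrupted pair $i<j$, let $Y_{ij}=-R_{ij}$ if $\|I-R_{ij}\|_F\ge2\lambda$. Otherwise let $Y_{ij}=\lambda(I-R_{ij})/\|I-R_{ij}\|_F$. Since $\ip{R}{R-I}=\frac12\|I-R\|_F^2$, this is a subgradient of the loss of the pair at $G_{ij}=I$. For a correct pair let $Y_{ij}=0$. A Haar rotation has mean zero and lies within $2\lambda$ of $I$ with probability at most $C\lambda^k$. By invariance under conjugation by $O(q)$, we have $\E Y_{ij}=yI$ with $|y|\le C\lambda^k$.

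Let $W$ be the symmetric block matrix with $W_{ij}=Y_{ij}-yI$ for $i<j$ and $W_{ii}=0$. Its blocks above the diagonal are independent, centered and bounded. By the matrix Bernstein and Chernoff inequalities (Tropp, 2012), the following hold with probability at least $1-1/n$:
\begin{itemize}
\item $\|W\|$ and $\max_i\|\sum_jW_{ij}\|_F$ are at most $C\sqrt{n\log n}$;
\item the graph of correct pairs has degrees at most $2np$, and the second eigenvalue of its Laplacian is at least $np/2$.
\end{itemize}
We have $\sum_{i<j}\tr(I-G_{ij})=nE_2/2$. By \eqref{eq:gram}, the corrupted pairs therefore contribute at least
\[
\sum_{i<j}\ip{Y_{ij}}{G_{ij}-I}\ge-C\lambda^knE_2-C\sqrt{n\log n}\,(E_1+E_2).
\]

A correct pair contributes at least the average of its two terms. Taking the skew-symmetric part of \eqref{eq:gram}, this is at least
\[
\tfrac14\|U_i-U_j\|_F^2+\tfrac\lambda2\|K_i-K_j\|_F-\tfrac\lambda4\big(\|U_i\|_F^2+\|U_j\|_F^2\big).
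\]
By the spectral gap, the first terms sum to at least $npE_2/8$. The gap also shows that at least a fraction $p/2$ of the pairs across any cut are correct. A finite Euclidean metric is a nonnegative combination of cut metrics, so
\[
\sum_{\text{correct}}\|K_i-K_j\|_F\ge\frac p2\sum_{i<j}\|K_i-K_j\|_F\ge\frac{np}4E_1.
\]
Since $\lambda\le1/8$, the total increase is at least
\[
\Big(\frac{\lambda np}8-C\sqrt{n\log n}\Big)E_1+\Big(\frac{np}{16}-C\lambda^kn-C\sqrt{n\log n}\Big)E_2.
\]
Both coefficients are positive when $C_q$ is large. A minimizer thus has $E_2=0$, which means $G_{ij}=I$ for all $i$ and $j$.\qed

\section{Conclusion}\label{sec:concl}

Convex relaxation can recover a subspace from far fewer inliers than was known, and its threshold in the needle-haystack model is $r_0^{1/2+1/(2k+2)}$ up to the factor $\Lambda$. The loss that attains it departs from least squares only very close to the subspace.

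Several questions remain. We do not know how much of the factor $\Lambda$ is needed, nor the leading constant. Theorem~\ref{thm:lower} concerns programs on normalized data that return the projector itself. It does not cover programs that return some other matrix with the right kernel, as GMS does, or that lift to higher-order tensors. We have not proved a lower bound matching Theorem~\ref{thm:sync}. It would also be useful to have a reweighted least squares solver for \eqref{eq:tip} as fast as the one for GMS.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

A.~Bhaskara, A.~Chen, A.~Perreault and A.~Vijayaraghavan. Smoothed analysis in unsupervised learning via decoupling. In \emph{FOCS}, 2019.

M.~Celentano and A.~Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 50, 2022.

S.~Compton and T.~Schramm. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402, 2026.

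S.~Dasgupta and A.~Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. \emph{Random Structures Algorithms}, 22, 2003.

P.~Erd\H os. On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.}, 51, 1945.

M.~Hardt and A.~Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

J.~T. Kent and D.~E. Tyler. Maximum likelihood estimation for the wrapped Cauchy distribution. \emph{J. Appl. Statist.}, 15, 1988.

G.~Lerman, M.~McCoy, J.~A. Tropp and T.~Zhang. Robust computation of linear models by convex relaxation. \emph{Found. Comput. Math.}, 15, 2015.

G.~Lerman and Y.~Shi. Robust group synchronization via cycle-edge message passing. \emph{Found. Comput. Math.}, 22, 2022.

G.~Lerman and T.~Zhang. $l_p$-recovery of the most significant subspace among multiple subspaces with outliers. \emph{Constr. Approx.}, 40, 2014.

G.~Lerman and T.~Zhang. The sharp phase transition of Tyler's M-estimator for robust subspace recovery. arXiv:2606.06782, 2026.

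H.~Liu, X.~Li and A.~M.-C. So. ReSync: Riemannian subgradient-based robust rotation synchronization. In \emph{NeurIPS}, 2023.

T.~Maunu, T.~Zhang and G.~Lerman. A well-tempered landscape for non-convex robust subspace recovery. \emph{J. Mach. Learn. Res.}, 20, 2019.

M.~McCoy and J.~A. Tropp. Two proposals for robust PCA using semidefinite programming. \emph{Electron. J. Stat.}, 5, 2011.

A.~B. Owen. A robust hybrid of lasso and ridge regression. \emph{Contemp. Math.}, 443, 2007.

R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

M.~Soltanolkotabi and E.~J. Cand\`es. A geometric analysis of subspace clustering with outliers. \emph{Ann. Statist.}, 40, 2012.

J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.

R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

L.~Wang and A.~Singer. Exact and stable recovery of rotations for robust synchronization. \emph{Inf. Inference}, 2, 2013.

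H.~Xu, C.~Caramanis and S.~Sanghavi. Robust PCA via outlier pursuit. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

T.~Zhang. Robust subspace recovery by Tyler's M-estimator. \emph{Inf. Inference}, 5, 2016.

T.~Zhang and G.~Lerman. A novel M-estimator for robust PCA. \emph{J. Mach. Learn. Res.}, 15, 2014.

Z.~Zhu, Y.~Wang, D.~Robinson, D.~Naiman, R.~Vidal and M.~Tsakiris. Dual principal component pursuit: improved analysis and efficient algorithms. In \emph{NeurIPS}, 2018.

\endgroup
\end{document}
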